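\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bm}{\mathbf{m}}

\begin{document}
\title{How Consistent Can Channel Selection Be?\\
A Tight Polylogarithmic Limit for Multi-User Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ device-to-device (D2D) users that repeatedly select among $M$
channels. The consistency ratio of a user compares its accumulated reward with
the reward it would have collected by responding optimally, in every trial, to
the actual choices of the others. All ratios can tend to one only if the game
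has a pure Nash equilibrium, and interference games often have none. We ask
which ratio can be guaranteed to all users at once. Assuming only that
additional co-channel users never increase a reward, we show that every user
can be given the ratio $\Omega(1/(\log(2\Gamma)\log(K\Gamma)))$, where $\Gamma$
is the dynamic range of the best-response reward. A converse shows that the
worst-case value is $\Theta(1/(\log K\log\Gamma))$ whenever
$\log^2K\le\Gamma\le K^{O(1)}$. A loss of order $\log K$ is unavoidable even
for ergodic rates over statistically identical Rayleigh channels. In contrast,
the ratio guaranteed by best response to calibrated forecasts is only
$\Theta(1/M)$. The main tool is a randomized entry process, analyzed through a
concentration inequality for channels that compete adaptively for the same
users.
\end{abstract}

\section{Introduction}
\subsection{Related Works}
Maghsudi and Sta\'nczak \cite{MS} model channel selection in a D2D underlay as
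a multi-player bandit game. They evaluate each user by a criterion taken from
single-player bandits with covariates \cite{YZ}, with the joint action of the
other users serving as the covariate. The criterion is the ratio of the
accumulated mean reward to that of the best channel \emph{in each trial}, and a
strategy is strongly consistent if this ratio tends to one. In a game, the
covariates of one user are the decisions of the others, so the users' ratios
constrain each other.

Theorem~3 of \cite{MS} asserts that best response to calibrated forecasts makes
every user strongly consistent. This cannot hold in general. Strong consistency
of all users requires a pure Nash equilibrium (Proposition~\ref{pr:value}), and
three users with cyclic interference have none \cite{SHS}. The step that fails
is Lemma~2 of \cite{MS}, whose proof treats a calibrated forecast as eventually
close to the point mass on the realized joint action. Convergence of calibrated
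learning to the set of correlated equilibria \cite{FV}, and vanishing regret
against a \emph{fixed} channel, are not affected. It remains to find out how
much consistency is possible.

Existing results answer this only in special cases. Pure equilibria exist when
rewards depend on the number of co-channel users \cite{Mil}. They also exist
when the interference graph is acyclic, or is symmetric with identical channels
\cite{SHS}. Approximate pure equilibria have been studied for digraph coloring
games \cite{CFM} and weighted congestion games \cite{CGG}. Such results concern
a single joint action, and in our setting no single joint action gives any
positive guarantee (Section~\ref{sec:example}). Mixed equilibria are nearly
stable in hindsight when each player has little influence on the others
\cite{Kal,AS}, but one strong interferer violates this condition. Dynamic
benchmarks with a limited number of action changes are treated in \cite{CGL},
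whereas our benchmark may change in every trial. For general interference, the
only guarantees we know of are elementary: $1/M$ at any correlated equilibrium,
and $1/K$ by giving the users their best channels exclusively in turn.

Our proofs use several known ideas. Bounding an expected maximum through
marginal distributions is the ex-ante relaxation familiar from prophet
inequalities \cite{Ala}. Finner's inequality \cite{Fin} and tail bounds for
read-$k$ families \cite{GLSS,SSV} apply to functions that read prescribed sets
of inputs. Our channels access the users adaptively, as in the decision forests
of \cite{BIL}. We derive the inequality we need by iterating a two-function
hypercontractive estimate, in the sense of \cite{AG}, along a random binary
tree. The converse builds on Erd\H{o}s's observation that random tournaments
have no small dominating sets \cite{Erd}.

\subsection{Our Contribution}
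We study the largest consistency ratio $\sigma$ that all users of a network can
attain simultaneously.
\begin{itemize}
\item We prove $\sigma\ge c/(\log(2\Gamma)\log(K\Gamma))$ for every network in
which rewards are nonincreasing in the set of co-channel users
(Theorem~\ref{th:main}). The number of channels is arbitrary, and no symmetry,
additivity or geometry is assumed.
\item We prove a matching converse for $\log^2K\le\Gamma\le K^{O(1)}$
(Theorem~\ref{th:converse}). In particular, the worst-case value is
$\Theta(1/\log^2K)$ for $\Gamma=K$.
\item For non-orthogonal access over identical Rayleigh channels, we give
networks with $\sigma=O(1/\log K)$. Theorem~\ref{th:main} is tight for them up
to a factor $\log\log K$ (Theorem~\ref{th:rayleigh}).
\item We show that $\sigma$ is attainable with the feedback available in
\cite{MS}, while calibration alone may leave every user with the ratio $O(1/M)$
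even when $\sigma=1$ (Propositions~\ref{pr:value} and~\ref{pr:calibration}).
\end{itemize}

\subsection{Paper Structure}
Section~\ref{sec:model} states the model and the problem.
Section~\ref{sec:bandit} relates $\sigma$ to the bandit game, and
Section~\ref{sec:calibration} treats calibration. Section~\ref{sec:main}
presents the selection strategy and the main theorems. Section~\ref{sec:example}
works out an example, and Section~\ref{sec:conclusion} concludes. Proofs are
collected in Section~\ref{sec:appendix}.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $K\ge2$ users and $M\ge2$ channels. A joint action, or profile, is a
vector $\bm=(m_1,\dots,m_K)$, and $A_m(\bm)=\{k:m_k=m\}$ is the set of users on
channel $m$. User $k$ has mean reward $f_{m,k}(A)\in[0,\infty)$ on channel $m$
when $A$ is the set of \emph{other} users there. Its reward and its
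best-response reward at $\bm$ are
\[
u_k(\bm)=f_{m_k,k}\big(A_{m_k}(\bm)\setminus\{k\}\big),\qquad
f_k^*(\bm)=\max_m f_{m,k}\big(A_m(\bm)\setminus\{k\}\big).
\]
We call such a collection of rewards a network if it satisfies the following.

\begin{assumption}\label{as:monotone}
For all $k$ and $m$, $f_{m,k}(A)\ge f_{m,k}(A')$ whenever $A\subseteq A'$.
Moreover, $f_k^*(\bm)>0$ for all $k$ and $\bm$.
\end{assumption}

The \emph{dynamic range} of the network is
\[
\Gamma=\max_k\frac{\max_{\bm}f_k^*(\bm)}{\min_{\bm}f_k^*(\bm)}.
\]
It involves only the best channel, so individual rewards may be zero.
Throughout, $\log$ has base two and $\ln$ is the natural logarithm.

\subsection{Transmission Model}
Let $\theta_m$ be the probability that channel $m$ is vacant. Let $g_{lk,m}$ be
the mean power, relative to the noise, that receiver $k$ obtains from
transmitter $l$ on channel $m$. Let $\zeta_1,\dots,\zeta_K$ be independent
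exponential variables with mean one. The two access schemes of \cite{MS} take
the following form.
\begin{itemize}
\item Orthogonal access:
\begin{equation}\label{eq:orth}
f_{m,k}(A)=\theta_m\,\tau_{m,k}(A)\,\E\ln(1+g_{kk,m}\zeta_k).
\end{equation}
Here $\tau_{m,k}(A)$ is the expected share of the slot granted by the access
protocol. We allow any protocol for which it is nonincreasing in $A$.
\item Non-orthogonal access:
\begin{equation}\label{eq:sinr}
f_{m,k}(A)=\theta_m\,\E\ln\Big(1+\frac{g_{kk,m}\zeta_k}
{1+\sum_{l\in A}g_{lk,m}\zeta_l}\Big).
\end{equation}
\end{itemize}
The rate in (\ref{eq:sinr}) is convex in the interference, and
$\ln(1+x/a)\ge\ln(1+x)/a$ for $a\ge1$. Hence
\begin{equation}\label{eq:range}
f_{m,k}(A)\ge\frac{f_{m,k}(\emptyset)}{1+\sum_{l\in A}g_{lk,m}},
\end{equation}
so $\Gamma-1$ is at most the largest total interference-to-noise ratio.

We call (\ref{eq:sinr}) a \emph{$g$-network} if $\theta_m=g_{kk,m}=1$ and every
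cross gain is $0$ or $g$, independently of $m$. A user with $i$ co-channel
interferers of gain $g$ then has a reward $\varphi(i)$. The value $\varphi(0)$
is a positive absolute constant, and for $i\ge1$,
\begin{equation}\label{eq:phi}
\varphi(i)\le\E\frac1{1+g\zeta_1}\le\Pr[\zeta_1\le g^{-1/2}]+g^{-1/2}
\le 2g^{-1/2}.
\end{equation}

\subsection{Problem Formulation}
If $\bm_1,\bm_2,\dots$ are played, the consistency ratio \cite{YZ,MS} of user
$k$ is
\[
S_{k,T}=\frac{\sum_{t=1}^Tu_k(\bm_t)}{\sum_{t=1}^Tf_k^*(\bm_t)}.
\]
\begin{definition}
The consistency value of a network is
\[
\sigma=\max_{\pi}\min_k\frac{\E_\pi u_k}{\E_\pi f_k^*},
\]
where $\pi$ ranges over all probability distributions on profiles. We write
$\sigma(K,\Gamma)$ for the infimum of $\sigma$ over networks with $K$ users,
any number of channels, and dynamic range at most $\Gamma$.
\end{definition}
Our goal is to determine the order of $\sigma(K,\Gamma)$.

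\section{Bandit-Theoretical Meaning of the Consistency Value}\label{sec:bandit}
In the bandit game, each user knows $K$, $M$ and its own index, but no reward
function. After each trial it observes a sample of its own reward, and the base
station broadcasts the profile that was played. Samples are independent across
trials, with a law that depends only on the user and the profile.

\begin{proposition}\label{pr:value}
Every sequence of profiles satisfies $\min_kS_{k,T}\le\sigma$ for all $T$.
Conversely, there are strategies for the bandit game under which, in every
network, $\liminf_TS_{k,T}\ge\sigma$ almost surely for all $k$. Finally,
$\sigma=1$ if and only if a pure Nash equilibrium exists.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:value}.
\end{IEEEproof}
It therefore suffices to construct one good distribution on profiles when the
rewards are known.

\section{Calibration and Consistency}\label{sec:calibration}
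If all users best respond to calibrated forecasts, the empirical distribution
of play approaches the set of correlated equilibria \cite{FV}. The next result
shows how much consistency this implies.

\begin{proposition}\label{pr:calibration}
\begin{enumerate}[a)]
\item If the empirical distribution approaches the set of correlated
equilibria, then $\liminf_TS_{k,T}\ge1/M$ for all $k$.
\item For every $M$ there is a $g$-network with $K=1+\lceil M\ln M\rceil$,
$\Gamma\le1+KM^2$ and $\sigma=1$, in which all users can best respond to
calibrated forecasts while $\lim_TS_{k,T}=O(1/M)$ almost surely for all $k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:calibration}.
\end{IEEEproof}

\section{The Limit of Consistency}\label{sec:main}
\subsection{Selection Strategy}\label{sec:strategy}
We sample a profile by letting users enter initially empty channels in small
random batches. Those who have not entered at a random stopping time are parked
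on one reserved channel. If the channels that a user finds attractive survive a
batch, then entering with that batch pays. If they do not, the user's benchmark
falls. The number of attractive channels can halve about $\log M$ times at each
of about $\log\Gamma$ reward levels, which explains the two logarithms.

The difficulty is that a user who has entered influences later arrivals. It may
thereby create good opportunities for itself elsewhere, which it can no longer
use. To prevent this, the probability of entering a channel will depend on the
occupancy of \emph{that channel only}. We must then prove that these
probabilities sum to at most one for every user.

We may assume $M\le K^2$. Otherwise, retain for each user $k$ the $K$ channels
with the largest $f_{m,k}(\emptyset)$, and delete the channels that nobody
retains. In any profile, one of these $K$ channels contains no other user. Hence
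$f_k^*$ is unchanged on the remaining profiles, and $\Gamma$ does not increase.

\emph{Parameters.} Let $C_0$ be a sufficiently large absolute constant, and let
$L=2^\lambda$ be the least power of two with $L\ge C_0\log(K\Gamma)$. Put
\[
R=1+\lceil\log_{3/2}(48\Gamma)\rceil,\qquad \eta=\frac1{500},\qquad
\kappa=\frac{\eta}{RL},\qquad p=4KL^22^{-L/8}.
\]
We take $C_0$ so large that, for all $K\ge2$, $\Gamma\ge1$ and $M\le K^2$,
\begin{equation}\label{eq:param}
\lambda\ge24,\qquad L\ge\max\{R,\log M\},\qquad 32KLe^{-L}\le\frac14,\qquad
p\le\frac{\kappa}{868M\Gamma}.
\end{equation}

\emph{Rounds.} There are $R$ epochs. Each consists of one \emph{peak} round,
followed by $L$ \emph{wide} rounds and then $\lambda$ \emph{narrow} rounds.
Round $j$ has the budget
\[
\delta_j=\kappa L/\lambda\ \ \text{(peak)},\qquad
\delta_j=20\kappa\ \ \text{(wide)},\qquad
\delta_j=\kappa L/\lambda^2\ \ \text{(narrow)}.
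\]
Over all epochs, the budgets of the three types sum to $\eta/\lambda$, $20\eta$
and $\eta/\lambda$. In particular, $\sum_j\delta_j<1/2$.

\emph{Entry process.} Fix a parking channel $m_0$, and let $\mathcal M$ be the
set of the other channels. Each user $k$ independently draws a wake-up round
$\rho_k$, with $\Pr[\rho_k=j]=\delta_j$ and $\rho_k=\infty$ otherwise. Let
$A_m^j$ be the set of users on $m\in\mathcal M$ after round $j$, with
$A_m^0=\emptyset$. In round $j$ every user, awake or not, has a \emph{bid}
\[
x_{k,m,j}=x_{k,m,j}(A_m^{j-1})\in[0,\delta_j]
\]
on each channel. The bid is a deterministic function of $A_m^{j-1}$, and it
vanishes if $k\in A_m^{j-1}$.

Given the past, the users with $\rho_k=j$ act independently, and user $k$
enters $m$ with probability $x_{k,m,j}/\delta_j$. If
$\sum_mx_{k,m,j}\le\delta_j$, these events are made mutually exclusive.
Otherwise they are made independent, so the user may enter several channels. We
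say that round $j$ \emph{overflows} if $\sum_mx_{k,m,j}>\delta_j$ for some $k$,
awake or not.

\emph{Bids.} Let $Y_{k,m}^j=f_{m,k}(A_m^j)$ if $k\notin A_m^j$, and
$Y_{k,m}^j=0$ otherwise. By Assumption~\ref{as:monotone}, $Y_{k,m}^j$ is
nonincreasing in $j$. For $v>0$ define the deterministic quantity
\[
N_{k,j}(v)=\sum_{m\in\mathcal M}\Pr[Y_{k,m}^j\ge v].
\]
For $1\le r\le R+1$, let $j_r$ be the number of rounds in the first $r-1$
epochs. The threshold $v_{k,r}$ is the largest $v>0$ with
$N_{k,j_r}(v)\ge\lambda$, or zero if there is none. The variables take finitely
many values, so
\begin{equation}\label{eq:threshold}
\sum_{m\in\mathcal M}\Pr[Y_{k,m}^{j_r}>v_{k,r}]<\lambda.
\end{equation}
In round $j$ of epoch $r$, the bids are as follows.
\begin{itemize}
\item Peak round: $x_{k,m,j}=\kappa\,\ind\{Y_{k,m}^{j-1}>v_{k,r}\}$.
\item Wide round: if $v_{k,r}>0$ and $N:=N_{k,j-1}(v_{k,r}/2)\ge L^2$, then
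$x_{k,m,j}=(\kappa/N)\,\ind\{Y_{k,m}^{j-1}\ge v_{k,r}/2\}$. Otherwise the bids
of $k$ are zero.
\item Narrow round: the same rule, with $N\ge\lambda$ in place of $N\ge L^2$.
\end{itemize}
The probabilities used in round $j$ depend only on the bids of earlier rounds,
so the bids are well defined by induction. Each lies in $[0,\delta_j]$.
Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}
\caption{Sampling a profile}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $m_0$ uniformly from $\{1,2\}$ and run the entry process.
\STATE Independently, draw an epoch $r$ with probability
$\mu_r\propto(3/2)^r$. Draw one of the three round types uniformly, and then a
round $j^*$ of that type in epoch $r$ uniformly.
\IF{some round overflowed}
\STATE Assign all users to $m_0$.
\ELSE
\STATE Assign $A_m^{j^*}$ to each $m\in\mathcal M$, and all other users to
$m_0$.
\ENDIF
\end{algorithmic}
\end{algorithm}

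\subsection{Achievability and Converse}
The first lemma states that the channels concentrate almost as independent ones
would, although they draw adaptively on the same users.

\begin{lemma}\label{lm:concentration}
Fix $m_0$ and a round $j$. For each $m\in\mathcal M$, let $\mathcal E_m$ be an
event determined by $A_m^1,\dots,A_m^{j-1}$. Let $Z$ count the events that
occur, and let $N>0$ satisfy $\E Z\le N$. For every $z\ge\max\{1,2eN\}$,
\[
\Pr[Z\ge z\text{ and no round before }j\text{ overflows}]
\le2\Big(\frac{2eN}{z}\Big)^{\min\{z,L\}/4}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:concentration}.
\end{IEEEproof}

\begin{lemma}\label{lm:overflow}
For either choice of $m_0$, the probability that some round overflows is at
most $p$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:overflow}.
\end{IEEEproof}

\begin{theorem}\label{th:main}
In every network, the profile of Algorithm~\ref{alg} satisfies
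$\E u_k\ge(\kappa/434)\,\E f_k^*$ for all $k$. Consequently, for an absolute
constant $c>0$,
\[
\sigma\ge\frac{c}{\log(2\Gamma)\,\log(K\Gamma)}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

\begin{theorem}\label{th:converse}
There is an absolute constant $C$ with the following property. For all large
$K$ and all $\Gamma\ge\log^2K$, some network of type (\ref{eq:orth}) with $K$
users and dynamic range at most $\Gamma$ has
\[
\sigma\le\frac{C}{\log K\,\log\min\{\Gamma,K\}}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:converse}.
\end{IEEEproof}

The two theorems together give our main conclusion.
\begin{corollary}
Fix $a\ge1$. As $K\to\infty$, uniformly for $\log^2K\le\Gamma\le K^a$,
\[
\sigma(K,\Gamma)=\Theta\Big(\frac1{\log K\,\log\Gamma}\Big).
\]
\end{corollary}

Theorem~\ref{th:converse} uses a specially designed access protocol. One of the
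two logarithms is already forced by ordinary interference.

\begin{theorem}\label{th:rayleigh}
For all large $K$ there is a $g$-network with $K$ users, $\Gamma\le\log^3K$ and
$\sigma=O(1/\log K)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:rayleigh}.
\end{IEEEproof}
For this dynamic range, Theorem~\ref{th:main} gives
$\sigma=\Omega(1/(\log K\log\log K))$.

\subsection{Some Notes on the Guarantee}
The results concern orders of growth. Our constants are far too large for
practical use, and the strategies of Proposition~\ref{pr:value} explore all
$M^K$ profiles. Algorithm~\ref{alg} is uncoupled, in that a user's bids are
determined by its own rewards, the occupancies, and their laws. We do not claim
that its output is an equilibrium. Since the benchmark depends on the play,
consistency measures stability in hindsight and does not by itself imply high
throughput.

\section{An Example}\label{sec:example}
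Take the directed triangle of \cite{SHS} as a $g$-network with $K=3$ and $M=2$,
in which user $k$ is disturbed only by user $k-1$ modulo $3$. Put
$\gamma=\varphi(1)/\varphi(0)<1$. Every user always has an interference-free
channel, so $f_k^*\equiv\varphi(0)$ and $\Gamma=1$. In every profile some user
shares a channel with its interferer, so $\sum_ku_k\le(2+\gamma)\varphi(0)$. The
uniform distribution on the three rotations of $(1,1,2)$ attains this bound and
treats the users equally. Therefore
\[
\sigma=\frac{2+\gamma}{3}<1,
\]
and no strategies make all three users strongly consistent. As $g\to\infty$,
$\sigma$ tends to $2/3$. In contrast, every single profile leaves some user with
the ratio $\gamma$, which tends to zero. Time sharing between profiles is thus
essential.

\section{Conclusion and Remarks}\label{sec:conclusion}
Strong consistency of all users is impossible in general, but monotonicity of
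the rewards keeps the loss polylogarithmic in $K$ and $\Gamma$. For
$\log^2K\le\Gamma\le K^{O(1)}$, the worst-case loss has order exactly
$\log K\log\Gamma$. We leave three questions open. The first is the order of
$\sigma(K,\Gamma)$ outside this range. The second is whether the factor
$\log\Gamma$ is needed for the rates (\ref{eq:sinr}). The third is whether a
polylogarithmic loss can always be attained at a correlated equilibrium.

\section{Appendix}\label{sec:appendix}
\subsection{Proof of Proposition~\ref{pr:value}}\label{ap:value}
For the first claim, take $\pi$ to be the empirical distribution of
$\bm_1,\dots,\bm_T$. For the last claim, note that $u_k\le f_k^*$. Hence all
ratios equal one under $\pi$ exactly when $\pi$ is supported on pure equilibria.

For attainability we use the standard device of communicating through actions
(see, e.g., \cite{HM}). Period $i=1,2,\dots$ has three parts.
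\begin{enumerate}[(i)]
\item All profiles are played once, in lexicographic order. User $k$ averages
its samples from part (i) of all periods so far, and rounds each average to the
nearest point of $\{1/i,2/i,\dots,i\}$. This gives a table $\hat u_k$.
\item Each user announces its table, using channels $1$ and $2$ as bits.
\item All users compute $\hat f_k^*(\bm)=\max_m\hat u_k(m,\bm_{-k})$. Among
distributions whose probabilities are multiples of $1/i$, they select the
lexicographically first maximizer $\pi_i$ of
$\min_k\E_\pi\hat u_k/\E_\pi\hat f_k^*$. They play each $\bm$ exactly
$i\pi_i(\bm)$ times.
\end{enumerate}
By the strong law of large numbers, $\hat u_k\to u_k$ almost surely. Since
$f_k^*>0$, the estimated ratios converge uniformly in $\pi$. Thus all true
ratios under $\pi_i$ are at least $\sigma-o(1)$. Parts (i) and (ii) take
$O(\log i)$ trials, and part (iii) takes $i$. The overhead and the last
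incomplete period therefore occupy $o(T)$ of the first $T$ trials.

\subsection{Proof of Proposition~\ref{pr:calibration}}\label{ap:calibration}
At a correlated equilibrium $\pi$, no constant deviation is profitable. Hence
\[
\E_\pi u_k\ge\frac1M\sum_m\E_\pi f_{m,k}(A_m\setminus\{k\})
\ge\frac1M\E_\pi f_k^*,
\]
and a) follows by continuity.

For b), let all cross gains equal $g=M^2$. The bound on $\Gamma$ follows from
(\ref{eq:range}). A profile whose loads differ by at most one is a pure
equilibrium, so $\sigma=1$. Let each user always forecast the uniform
distribution. All channels are then best responses, and we let ties be broken
uniformly and independently. The profiles are independent and uniform, so the
forecasts are calibrated and $S_{k,T}\to\E u_k/\E f_k^*$ almost surely.

A given channel contains no other user with probability $y=(1-1/M)^{K-1}$, where
$My\le1$ and $My\to1$. By (\ref{eq:phi}), $\E u_k\le(\varphi(0)+2)/M$. Two given
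channels are both free with probability $(1-2/M)^{K-1}\le y^2$. By Bonferroni's
inequality, some channel is free with probability at least $My-(My)^2/2$, which
tends to $1/2$. Hence $\E f_k^*=\Omega(1)$.

\subsection{Auxiliary Results on the Entry Process}\label{ap:aux}
Fix $m_0$, the bid functions, and a number $j$ of rounds. The entry process can
be run with the same bid functions on any subset $G\subseteq\mathcal M$.
Overflow \emph{on $G$} then refers to sums of bids over $G$.

A \emph{history} of $G$ is a family $H=(A_m^i)_{m\in G,\,i\le j}$ of increasing
sequences of sets starting from $\emptyset$. It is \emph{simple} if no user
appears on two channels. Let
\[
X_{k,G}(H)=\sum_{m\in G}\sum_{i\le j}x_{k,m,i}(A_m^{i-1})
\]
be the total bid of user $k$. If $k$ appears in a simple history, let $x_k(H)$
be its bid on the channel it enters, in the round in which it enters. Define
\begin{equation}\label{eq:W}
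W_G(H)=\prod_{k\text{ appears}}x_k(H)
\prod_{k\text{ absent}}\big(1-X_{k,G}(H)\big)
\end{equation}
for simple $H$, and $W_G(H)=0$ otherwise. We write
$W_G[F]=\sum_HW_G(H)F(H)$.

\begin{lemma}\label{lm:law}
In the process run on $G$, the following hold.
\begin{enumerate}[a)]
\item The history of each single channel $m\in G$ has law $W_{\{m\}}$.
\item A history $H$ of $G$ without overflow on $G$ has probability $W_G(H)$.
\item For all $k$ and all $m\in G$,
\[
\E\big[f_{m,k}(A_m^j\setminus\{k\})\,
\ind\{k\in A_m^j\setminus A_m^{j-1}\}\big]\ge\E[x_{k,m,j}Y_{k,m}^j].
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Condition on all wake-up rounds, and consider a history as in a) or b). In both
cases, a user awake in round $i$ enters a recorded channel with probability
equal to its bid divided by $\delta_i$. It enters no recorded channel with one
minus the sum of these probabilities. These numbers are determined by the
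recorded history. The conditional probability of the history is therefore a
product over users, in which the factor of $k$ depends on the wake-up rounds
only through $\rho_k$. Averaging this factor over $\rho_k$ gives $x_k(H)$ if $k$
appears, and one minus its total bid otherwise. In b), a non-simple history has
probability zero.

For c), take a history $H$ of channel $m$ in which $k$ is absent, and let $H'$
be obtained by adding $k$ in round $j$. The factors of the other users in
(\ref{eq:W}) do not change, since all bids up to round $j$ are unchanged. The
factor of $k$ changes from a number in $[0,1]$ to $x_{k,m,j}$. Thus
$W_{\{m\}}(H')\ge x_{k,m,j}W_{\{m\}}(H)$. Multiply by $Y_{k,m}^j(H)$ and sum
over $H$.
\end{IEEEproof}

\begin{lemma}\label{lm:disjoint}
Let $0<\epsilon\le1/10$ and $1/q=1-5\epsilon$. Independently for each user, put
it in a set $D_1$ with probability $\epsilon$, in a set $D_2$ with probability
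$\epsilon$, and in neither with probability $1-2\epsilon$. Then all nonnegative
functions $\phi_1,\phi_2$ satisfy
\[
\E[\phi_1(D_1)\phi_2(D_2)]\le\|\phi_1(D_1)\|_q\,\|\phi_2(D_2)\|_q.
\]
\end{lemma}
\begin{IEEEproof}
It suffices to treat one user. Indeed, apply the one-user inequality
conditionally on all other users, and then apply induction to the two
conditional $L^q$ norms.

For one user, normalize $\E\phi_i=1$, and let $\alpha_i\in[0,1]$ be $\epsilon$
times the value of $\phi_i$ on the nonempty set. Direct calculation gives
\[
\E[\phi_1\phi_2]=1-\frac{(\alpha_1-\epsilon)(\alpha_2-\epsilon)}
{(1-\epsilon)^2}.
\]
Since $\|\phi_i\|_q\ge1$, we may assume by symmetry that
$a=\alpha_1-\epsilon>0$ and $b=\epsilon-\alpha_2\in(0,\epsilon]$. Jensen's
inequality under the density $\phi_i$ yields
\[
\ln\|\phi_i\|_q\ge(1-1/q)\,\E[\phi_i\ln\phi_i]
=5\epsilon\,\mathrm{kl}(\alpha_i\|\epsilon),
\]
where $\mathrm{kl}$ is the binary relative entropy in nats. Its second
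derivative in $\alpha$ is at least $1/\alpha$, so
$\mathrm{kl}(\alpha\|\epsilon)\ge(\alpha-\epsilon)^2/(2\max\{\alpha,\epsilon\})$.
Therefore
\[
\mathrm{kl}(\alpha_1\|\epsilon)+\mathrm{kl}(\alpha_2\|\epsilon)
\ge\frac{a^2}{2(\epsilon+a)}+\frac{b^2}{2\epsilon}\ge\frac{ab}{4\epsilon}.
\]
For the last step, the middle expression is at least $(a^2+b^2)/(4\epsilon)$ if
$a\le\epsilon$, and at least $a/4$ if $a>\epsilon$. It follows that
\[
\ln(\|\phi_1\|_q\|\phi_2\|_q)\ge\frac54ab\ge\frac{ab}{(1-\epsilon)^2}
\ge\ln\E[\phi_1\phi_2].
\]
\end{IEEEproof}

\begin{lemma}\label{lm:split}
Let $\epsilon$ and $q$ be as in Lemma~\ref{lm:disjoint}, and let $G_1,G_2$ be
disjoint sets of channels. Let $F_i\ge0$ be a function of the history of $G_i$
that vanishes unless $X_{k,G_i}\le\epsilon$ for all $k$. Then
\[
W_{G_1\cup G_2}[F_1F_2]\le W_{G_1}[F_1^q]^{1/q}\,W_{G_2}[F_2^q]^{1/q}.
\]
\end{lemma}
\begin{IEEEproof}
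For a set $D$ of users, generate a simple history of $G_i$ as follows. Each
$k\in D$ draws an independent uniform point $\xi_k\in[0,\epsilon)$. Go through
the rounds in order, and through the channels in order within each round,
laying the bids of $k$ end to end from zero. User $k$ enters a channel when the
corresponding interval contains $\xi_k$. Users outside $D$ never enter.

Let $H$ be simple, with $X_{k,G_i}(H)\le\epsilon$ for all $k$. By induction on
the rounds, $H$ is generated exactly when every appearing user belongs to $D$
and has $\xi_k$ in the interval prescribed by $H$, and every absent $k\in D$ has
$\xi_k\ge X_{k,G_i}(H)$. The probability of this is
\[
P_i(H|D)=\prod_{k\text{ appears}}\frac{x_k(H)\,\ind\{k\in D\}}{\epsilon}
\prod_{k\in D\text{ absent}}\Big(1-\frac{X_{k,G_i}(H)}{\epsilon}\Big).
\]
With $D_1,D_2$ as in Lemma~\ref{lm:disjoint}, such histories satisfy
\[
\E P_i(H_i|D_i)=W_{G_i}(H_i),\qquad
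\E[P_1(H_1|D_1)P_2(H_2|D_2)]=W_{G_1\cup G_2}(H_1,H_2).
\]
Both identities are checked user by user. In the second, a user appearing in
exactly one history contributes its bid, and a user appearing in both
contributes zero. A user absent from both contributes
\[
(\epsilon-X_{k,G_1})+(\epsilon-X_{k,G_2})+(1-2\epsilon)=1-X_{k,G_1\cup G_2}.
\]
Put $\phi_i(D)=\sum_HP_i(H|D)F_i(H)$. Then
$\E[\phi_1\phi_2]=W_{G_1\cup G_2}[F_1F_2]$. Since $\phi_i(D)$ is the expectation
of $F_i$ in the above experiment, Jensen's inequality gives
$\E\phi_i^q\le W_{G_i}[F_i^q]$. Now apply Lemma~\ref{lm:disjoint}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm:concentration}}\label{ap:concentration}
All histories in this proof consist of the rounds before $j$. Let
$d=\lambda+4$, so that $2^d=16L$. Independently of the process, give each
channel an independent uniform label in $\{0,1\}^d$. The labels define a binary
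tree, whose nodes at depth $i$ are the (possibly empty) sets of channels with a
given prefix of length $i$. Put
\[
\epsilon_i=40\eta2^{-i}+\frac{3\eta}{\lambda},\qquad
Q_i=\prod_{i'=1}^i(1-5\epsilon_{i'})^{-1},\qquad Q=Q_d,\qquad
h=\Big\lceil\frac{z}{2L}\Big\rceil.
\]
We have $\sum_{i=1}^d\epsilon_i\le46\eta<1/10$, and hence $Q\le2$. Call a
history \emph{balanced} if $X_{k,G}\le\epsilon_i$ for every user $k$, every
$i\ge1$ and every node $G$ at depth $i$. Let $Z_G$ count the events
$\mathcal E_m$, $m\in G$, that occur.

\emph{(i) A random tree suits any fixed history.} Fix a history $H$ of
$\mathcal M$ with no overflow and with $Z\ge z$. We claim that, with probability
at least $1/2$ over the labels,
\begin{equation}\label{eq:suits}
H\text{ is balanced}\qquad\text{and}\qquad
\sum_{G\text{ leaf}}\min\{Z_G,h\}\ge z/2.
\end{equation}
Fix a user. As there is no overflow, its bids in peak and narrow rounds sum to
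at most $2\eta/\lambda$. Let $y_m$ be the sum of its wide-round bids on channel
$m$. Then $\sum_my_m\le20\eta$, and $y_m\le\beta$ with
$\beta=RL\kappa/L^2=\eta/L^2$. For the node $G$ with a given prefix of length
$i$, independence of the labels gives
\[
\E\exp\Big(\sum_{m\in G}y_m/\beta\Big)
\le\exp\big((e-1)\,20\eta2^{-i}/\beta\big).
\]
By Markov's inequality, $\sum_{m\in G}y_m$ exceeds $40\eta2^{-i}+\eta/L$ with
probability at most $e^{-L}$. There are fewer than $32L$ nodes, and
$\eta/L\le\eta/\lambda$. By (\ref{eq:param}), $H$ is balanced with probability
at least $3/4$.

Next, select $\lceil z\rceil$ channels whose events occur in $H$. Call one of
them crowded if at least $h$ other selected channels share its label. By
Markov's inequality this has probability at most $z/(16Lh)\le1/8$. With
probability at least $3/4$, therefore, at most half of the selected channels are
crowded. Each leaf contains at most $h$ uncrowded selected channels, which gives
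the second part of (\ref{eq:suits}). The claim follows.

\emph{(ii) A product inequality for any fixed tree.} Fix the labels and put
$\psi=\ln(z/(2N))>0$. For a node $G$ at depth $i\ge1$, let $I_G$ indicate that
$X_{k,G}\le\epsilon_i$ for all $k$. Let $I_G=1$ at the root. For a leaf, define
\[
F_G=I_G\,\ind\{\text{no overflow on }G\}\,
\exp\Big(\frac{\psi\min\{Z_G,h\}}{hQ}\Big).
\]
For a node with children $G'$ and $G''$, define $F_G=I_GF_{G'}F_{G''}$.

Let $G$ have depth $i-1$. On the support of $F_{G'}F_{G''}$ we have
$X_{k,G}\le2\epsilon_i<1$, so $W_G\ge0$ there and the factor $I_G$ may be
dropped in an upper bound. Lemma~\ref{lm:split} with $\epsilon=\epsilon_i$ gives
\[
W_G[F_G^{Q_{i-1}}]^{1/Q_{i-1}}\le
W_{G'}[F_{G'}^{Q_i}]^{1/Q_i}\,W_{G''}[F_{G''}^{Q_i}]^{1/Q_i}.
\]
Iterating from the root, where $Q_0=1$, we obtain
\[
W_{\mathcal M}[F_{\mathrm{root}}]\le\prod_{G\text{ leaf}}W_G[F_G^Q]^{1/Q}.
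\]
For a leaf, Lemma~\ref{lm:law}b) shows that $W_G[F_G^Q]$ is the expectation of
$F_G^Q$ in the process run on $G$ alone. By Lemma~\ref{lm:law}a), $Z_G$ has the
same mean there as in the full process. Convexity gives
$F_G^Q\le1+e^\psi Z_G/h$, so $W_G[F_G^Q]\le\exp(e^\psi\E Z_G/h)$. We now use
Lemma~\ref{lm:law}b) for $\mathcal M$, together with $W_{\mathcal M}\ge0$ on the
support of $F_{\mathrm{root}}$. This yields
\begin{equation}\label{eq:product}
\E[\ind\{\text{no overflow}\}F_{\mathrm{root}}]
\le W_{\mathcal M}[F_{\mathrm{root}}]\le\exp\Big(\frac{e^\psi N}{hQ}\Big).
\end{equation}

\emph{(iii) Conclusion.} Let $P$ be the probability to be bounded. A history
without overflow has no overflow on any leaf. Averaging (\ref{eq:product}) over
the labels and using (\ref{eq:suits}), we get
\[
\frac P2\exp\Big(\frac{\psi z}{2hQ}\Big)\le\exp\Big(\frac{z}{2hQ}\Big),
\qquad\text{that is,}\qquad P\le2\Big(\frac{2eN}{z}\Big)^{z/(2hQ)}.
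\]
If $z\le2L$ then $h=1$, and otherwise $h\le z/L$. Thus $z/h\ge\min\{z,L\}$.
Since $Q\le2$ and $2eN\le z$, the lemma follows.

\subsection{Proof of Lemma~\ref{lm:overflow}}\label{ap:overflow}
Fix a user $k$ and a round $j$, and let $Z$ count the channels on which $k$ has
a positive bid in round $j$. We use Lemma~\ref{lm:concentration} to bound the
probability that the bids of $k$ exceed $\delta_j$ while no earlier round
overflows. Rounds in which the rule sets all bids of $k$ to zero can be ignored.

In a wide round, $\E Z=N\ge L^2$, and overflow requires $Z>20N$. The probability
is at most $2(e/10)^{L/4}\le2\cdot2^{-L/8}$.

In a narrow round, $\E Z=N\ge\lambda$. In a peak round, (\ref{eq:threshold})
allows us to take $N=\lambda$. In both cases overflow requires
$Z>z:=NL/\lambda^2$, and $z\ge L/\lambda$. Since $\lambda\ge24$, we have
$2eN/z=2e\lambda^2/L\le L^{-1/2}$. The probability is thus at most
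$2L^{-L/(8\lambda)}=2\cdot2^{-L/8}$.

There are $K$ users and $R(1+L+\lambda)\le2L^2$ rounds. A union bound over the
first overflowing round and the responsible user completes the proof.

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
Fix a user $k$ and drop its index from $Y$, $N$, $v$ and $x$. Put
$b=\min_{\bm}f_k^*(\bm)$, so that all rewards of $k$ are at most $\Gamma b$. In
the entry process, with overflows allowed, define
\[
U=\E\sum_{m\in\mathcal M}f_{m,k}(A_m^{j^*}\setminus\{k\})\,
\ind\{k\in A_m^{j^*}\setminus A_m^{j^*-1}\},\qquad
\Phi=\E\max_{m\in\mathcal M}Y_m^{j^*}.
\]
Thus $U$ is the reward from entering in the stopping round, and $\Phi$ is the
value of the best channel in $\mathcal M$ that $k$ has not entered.

\emph{(i) Comparing $\Phi$ with $U$.} We prove
\begin{equation}\label{eq:key}
\Phi\le4\mu_1\Gamma b+72\,U/\kappa
\end{equation}
conditionally on $m_0$, which also proves it on average. For epoch $r$, with
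peak round $j_r+1$, put
\[
V_r=\sum_{m\in\mathcal M}\E\big[Y_m^{j_r+1}\ind\{Y_m^{j_r+1}>v_r\}\big].
\]
By monotonicity, $\E\max_mY_m^j\le v_r+V_r$ for every round $j$ of epoch $r$.
Hence
\begin{equation}\label{eq:Phi}
\Phi\le\sum_r\mu_r(v_r+V_r).
\end{equation}

Let $U_j=\sum_m\E[x_{m,j}Y_m^j]$. By Lemma~\ref{lm:law}c), $U\ge\E U_{j^*}$. In
the peak round of epoch $r$, monotonicity gives $U_j\ge\kappa V_r$.

Call epoch $r$ \emph{stable} if $v_{r+1}\ge v_r/2>0$. In a stable epoch write
$N_j=N_j(v_r/2)$. These numbers are nonincreasing, and they lie in
$[\lambda,M]$ for $j_r\le j\le j_{r+1}$. In every narrow round, and in every
wide round with $N_{j-1}\ge L^2$, we have
\[
U_j\ge\frac{\kappa v_r}{2}\,\frac{N_j}{N_{j-1}}.
\]
There are two cases.
\begin{itemize}
\item Suppose $N_j\ge L^2$ after the last wide round. Then the bound applies to
all $L$ wide rounds. The ratios $N_j/N_{j-1}$ have product at least $1/M$, so
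their arithmetic mean is at least $M^{-1/L}\ge1/2$.
\item Otherwise, the ratios of the $\lambda$ narrow rounds have product at least
$L^{-2}$. Their arithmetic mean is at least $L^{-2/\lambda}=1/4$.
\end{itemize}
In either case, the mean of $U_j$ over one of these two round types is at least
$\kappa v_r/8$. Consequently,
\begin{equation}\label{eq:U}
U\ge\frac\kappa3\Big(\sum_r\mu_rV_r+\frac18\sum_{r\text{ stable}}\mu_rv_r\Big).
\end{equation}
The thresholds are nonincreasing. Thus $\mu_{r+1}v_{r+1}\le\frac32\mu_rv_r$ for
all $r<R$, and $\mu_{r+1}v_{r+1}\le\frac34\mu_rv_r$ if $r$ is not stable. Summing
over $r$ gives
\[
\sum_r\mu_rv_r\le\mu_1v_1+\frac34\sum_r\mu_rv_r
+\frac34\sum_{r\text{ stable}}\mu_rv_r.
\]
Hence $\sum_r\mu_rv_r\le4\mu_1\Gamma b+3\sum_{r\text{ stable}}\mu_rv_r$. Together
with (\ref{eq:Phi}) and (\ref{eq:U}), this proves (\ref{eq:key}).

\emph{(ii) The parking channel.} Let $D=\{l\ne k:\rho_l=\infty\}$ and
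$D'=\{l\ne k:\rho_l<\infty\}$. Their laws do not depend on $m_0$. Since
$\sum_j\delta_j<1/2$, the set $D$ stochastically dominates $D'$. Suppose $m_0=2$
and $\rho_k=\infty$. Then $A_1^{j^*}\subseteq D'$, so
$Y_1^{j^*}\ge f_{1,k}(D')$. As $\rho_k$ is independent of $D'$,
\[
\E[Y_1^{j^*}\mid m_0=2]\ge\tfrac12\E f_{1,k}(D')\ge\tfrac12\E f_{1,k}(D).
\]
The same holds with channels $1$ and $2$ exchanged. Averaging gives
$\E f_{m_0,k}(D)\le2\Phi$.

\emph{(iii) Conclusion.} Without overflow, the output profile places all of $D$
on $m_0$. Every other channel is either the channel of $k$ or has value
$Y_m^{j^*}$ for $k$. Hence
\[
f_k^*\le u_k+\max_{m\in\mathcal M}Y_m^{j^*}+f_{m_0,k}(D).
\]
The sum inside the definition of $U$ is at most $u_k$ without overflow, and at
most $M\Gamma b$ always. By Lemma~\ref{lm:overflow},
\[
\E f_k^*\le\E u_k+3\Phi+\Gamma bp,\qquad U\le\E u_k+M\Gamma bp.
\]
Substituting (\ref{eq:key}) and using $\kappa\le1$, we find
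\[
\E f_k^*\le\frac{217}{\kappa}\,\E u_k+12\mu_1\Gamma b
+\frac{217M\Gamma p}{\kappa}\,b.
\]
We have $\mu_1\le(2/3)^{R-1}\le1/(48\Gamma)$. By this and (\ref{eq:param}), each
of the last two terms is at most $b/4$. Since $b\le\E f_k^*$, it follows that
$\E f_k^*\le(434/\kappa)\,\E u_k$. Finally,
$1/\kappa=500RL=O(\log(2\Gamma)\log(K\Gamma))$.

\subsection{Proof of Theorem~\ref{th:converse}}\label{ap:converse}
Summing the inequalities $\E_\pi u_k\ge\sigma\E_\pi f_k^*$ for an optimal $\pi$
shows that
\begin{equation}\label{eq:mediant}
\sigma\le\max_{\bm}\frac{\sum_ku_k(\bm)}{\sum_kf_k^*(\bm)}.
\end{equation}
We first construct an access rule under which few insiders of a channel win,
while lightly loaded channels attract many outsiders. Put
$n=\lfloor(\log K)/20\rfloor$.

\begin{lemma}\label{lm:tournament}
Let $K$ be sufficiently large, let $1\le s\le K^{1/10}$ be an integer, and put
$t=2s4^n$. Partition the users into $s$ blocks of size at least
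$\lfloor K/s\rfloor$. There are a tournament on each block and nonincreasing
functions $w_k(A)\in\{0,1\}$, defined for $k\notin A$, with the following
properties.
\begin{enumerate}[a)]
\item If $w_k(A)=1$, then $k$ beats every member of $A$ in its block.
\item Call $k\in A$ a winner of $A$ if $w_k(A\setminus\{k\})=1$. Every set has
at most $s$ winners, and a set of more than $sn$ users has at most one.
\item Let $A_1,\dots,A_t$ be disjoint, possibly empty, sets of at most $sn$
users each. Then at least $K/4$ users $k$ outside their union have
$w_k(A_i)=1$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Orient the pairs within each block independently and uniformly. Assign to each
set of exactly $sn+1$ users an independent uniformly random block. Put
$w_k(A)=1$ if and only if $k$ beats every member of $A$ in its block and one of
the following holds: $|A|<sn$; or $|A|=sn$ and $k$ belongs to the block assigned
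to $A\cup\{k\}$. This function is nonincreasing and satisfies a). Each block
contains at most one winner of a given set. In a set of size $sn+1$ only the
assigned block can contain a winner, and larger sets have none. This proves b).

For c), fix $A_1,\dots,A_t$. For $k$ outside their union, the variables
$w_k(A_i)$ depend on disjoint collections of random choices. They are therefore
independent over all such pairs $(k,i)$. At least half of the blocks contain at
most $2tn$ members of the union. If $k$ lies in such a block $\mathcal B$, then
convexity gives
\[
\sum_{i=1}^t\Pr[w_k(A_i)=1]\ge\frac1s\sum_{i=1}^t2^{-|A_i\cap\mathcal B|}
\ge\frac{t4^{-n}}{s}=2.
\]
So some $w_k(A_i)$ equals one with probability at least $1-e^{-2}$. There are at
least $K/2-s-tsn$ such users, and $tsn\le2nK^{3/10}$. For large $K$, the expected
number of users counted in c) is thus at least $0.4K$. By Hoeffding's
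inequality, the number is below $K/4$ with probability at most $e^{-K/25}$.
There are at most $(K+1)^{tsn}=e^{o(K)}$ families $A_1,\dots,A_t$, so some
outcome satisfies c) for all of them.
\end{IEEEproof}

Now put
\[
J=\Big\lfloor\min\Big\{\frac{\log\Gamma}4,\frac{\log K}{10}\Big\}\Big\rfloor,
\qquad s=2^J,\qquad B=\Big\lceil\frac{2K}{Jsn}\Big\rceil.
\]
For large $K$ we have $J\ge1$ and $2t\le st\le B\le3K/(Jsn)$. For each level
$i=1,\dots,J$, create $B$ channels with $f_{m,k}(A)=2^{-i}w_k(A)$. Add one
channel with the constant reward $1/(sJn)$.

This network has the form (\ref{eq:orth}) for suitable direct gains, with time
shares that sum to at most one. Each winner of a level channel receives the
share $1/s$, and each user of the last channel receives the share $1/K$. The
dynamic range is at most $sJn\le4^Jn\le\Gamma$, because $4^J\le\sqrt\Gamma$ and
$n\le\log K\le\sqrt\Gamma$.

Fix any profile. Call a level channel \emph{light} if it has at most $sn$ users.
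At most $K/(sn)\le JB/2$ level channels are not light, so some level has at
least $B/2\ge t$ light channels. Let $i^*$ be the first level with at least $t$
light channels. By Lemma~\ref{lm:tournament}c),
\[
\sum_kf_k^*\ge2^{-i^*}K/4.
\]
By Lemma~\ref{lm:tournament}b), each level before $i^*$ has at most
$st+B\le2B$ winners, and every other level has at most $sB$. Since
$s2^{-i^*}\ge1$,
\[
\sum_ku_k\le2B+2sB2^{-i^*}+\frac{K}{sJn}
\le2^{-i^*}\Big(4sB+\frac K{Jn}\Big)\le2^{-i^*}\,\frac{13K}{Jn}.
\]
By (\ref{eq:mediant}), $\sigma\le52/(Jn)$, which is the required bound.

\subsection{Proof of Theorem~\ref{th:rayleigh}}\label{ap:rayleigh}
Take the tournament of Lemma~\ref{lm:tournament} with $s=1$, and let
$M=\lceil2K/n\rceil$. Let the cross gain from $l$ to $k$ be $g=n^2$ if $l$ beats
$k$, and zero otherwise. In every profile, some channel has at most $n/2$ users.
By (\ref{eq:range}), $\Gamma\le1+n^3/2\le\log^3K$.

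Fix a profile. For large $K$, at least $M/2\ge t$ channels have at most $n$
users. By parts a) and c) of the lemma, at least $K/4$ users have an
interference-free channel. Hence $\sum_kf_k^*\ge\varphi(0)K/4$. On the other
hand, at most one user on each channel is free of interference. By
(\ref{eq:phi}),
\[
\sum_ku_k\le M\varphi(0)+2K/n=O(K/n).
\]
Now (\ref{eq:mediant}) gives $\sigma=O(1/n)=O(1/\log K)$.

\end{document}
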